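\documentclass[a4paper,UKenglish,cleveref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\crefname{claim}{Claim}{Claims}

\title{Learning Tree Pattern Transformations: A Dichotomy}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Problems, reductions and completeness}
\keywords{Tree pattern transformations, learning from examples, computational complexity}

\newcommand{\LTT}{\textnormal{\textsc{LearningTreeTransformations}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PTIME}{\ensuremath{\mathsf{PTime}}}
\newcommand{\NEXP}{\ensuremath{\mathsf{NExpTime}}}
\newcommand{\rw}{\rightsquigarrow}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textsf{\textbf{#1}}\ }
\theoremstyle{definition}
\newtheorem*{openproblem}{Open problem}

\begin{document}
\maketitle

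\begin{abstract}
Given pairs $(t_1,t_1^\star),\dots,(t_n,t_n^\star)$ of labelled, ordered trees, are there $r$ pattern-based rules that turn each $t_i$ into $t_i^\star$ within $s$ steps? Neider, Sabellek, Schmidt, Vehlken, and Zeume (ICDT 2025) stated that this problem is \NP-complete for $s=1$ and for $(s,r)=(3,2)$. They asked whether it is tractable for $s=r=1$, and whether it belongs to \NP{} in general.

We determine its complexity for all $s,r\ge1$. We show that (1) for $s\ge3$ and $r\ge2$ every instance has a solution, so the published hardness claim for $(3,2)$ is false unless $\PTIME=\NP$; (2) for all other fixed $s$ and $r$, including $s=r=1$, the problem is \NP-complete, already for words over a binary alphabet; and (3) the general problem is \NP-complete if $s$ is written in unary, and \NEXP-complete if $s$ is written in binary.
\end{abstract}

\section{Introduction}

A data set of pairs of trees often records the same few changes over and over. An example is a collection of logical formulas written by students, each paired with the intended formula. To discover such recurring changes, Neider, Sabellek, Schmidt, Vehlken, and Zeume~\cite{NSSVZ} introduced \emph{tree pattern transformations}. These are rewrite rules such as $x(Y_1,Y_2)\rw x(Y_2,Y_1)$, whose variables stand for labels and for subtrees. They studied the following problem, which we state in its decision version.

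\medskip
\begin{tabular}{rp{0.76\textwidth}}
\textit{Problem:} & \LTT\\
\textit{Input:} & Pairs $(t_1,t_1^\star),\dots,(t_n,t_n^\star)$ of trees, and numbers $s$ and $r$.\\
\textit{Question:} & Do $r$ or fewer tree pattern transformations suffice to turn every $t_i$ into $t_i^\star$ in at most $s$ steps?
\end{tabular}
\medskip

The main theorem of~\cite{NSSVZ} states that this problem is \NP-complete for $s=1$, with $r$ part of the input, and also for $s=3$ and $r=2$. Two questions about its complexity are posed there as open problems:
\begin{romanenumerate}
\item Can the case $s=r=1$ be solved in polynomial time?
\item Does the unrestricted problem belong to \NP?
\end{romanenumerate}
We answer both, as part of a classification of all choices of $s$ and $r$.

\paragraph*{Contributions}

For fixed $s$ and $r$ we obtain the following picture (see \cref{thm:fixed}).
\begin{center}
\begin{tabular}{l|ccc}
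 & $s=1$ & $s=2$ & each $s\ge3$\\ \hline
$r=1$ & \NP-complete & \NP-complete & \NP-complete\\
each $r\ge2$ & \NP-complete & \NP-complete & always solvable
\end{tabular}
\end{center}
All these lower bounds hold when the trees are paths labelled with $0$ and $1$. The first column strengthens the first part of the main theorem of~\cite{NSSVZ}, from unboundedly many transformations on binary trees to a single transformation on words. The lower right entry corrects its second part: two transformations explain \emph{any} set of pairs in three steps. \Cref{rem:gap} locates the error in the published reduction.

If $s$ and $r$ belong to the input, the answer to Question~(ii) depends on the encoding of $s$ (see \cref{thm:general}). For unary $s$ the problem is in \NP. For binary $s$ it is \NEXP-complete and hence, by the nondeterministic time hierarchy theorem~\cite{SFM}, not in \NP.

\paragraph*{Related work}

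Besides their main theorem, Neider et al.~\cite{NSSVZ} give a polynomial-time algorithm for $s=r=1$ when the transformation has to be applied at the root. Our lower bound shows that the free choice of the position makes this case hard. Senellart and Gnatenko~\cite{SG} machine-checked the case $s=1$ of the main theorem. They also observed that membership in \NP{} for $(s,r)=(3,2)$ lacks a proof, since one transformation may build a large tree that the other consumes, and they left this open. \Cref{prop:trivial} settles that case. The same difficulty arises for $s=2$, and we resolve it in \cref{prop:two}.

Several of our arguments build on earlier ideas. Writing down all target trees and then selecting one of them is the idea of an example in~\cite[Section~4]{NSSVZ}, which concerns a stronger language with interval variables. We show that the basic language can already make the selection. Our \NP-hardness proofs start from vertex cover and represent a vertex by a position from which a label is copied, as in~\cite[Section~3.1]{NSSVZ}. The bound for two steps uses the classical fact that a word overlapping itself is periodic~\cite{LS}. Dauchet~\cite{Dauchet} showed that one left-linear rewrite rule can simulate a Turing machine. For \NEXP-hardness we need a simulation that tests no labels and whose rule can be enforced by examples.

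\paragraph*{Outline}

\Cref{sec:prelim} fixes notation. \Cref{sec:learning} states the two theorems and proves everything except \NEXP-hardness, which is the subject of \cref{sec:binary}.

\section{Trees, Patterns, and Transformations}\label{sec:prelim}

We use the transformations of~\cite{NSSVZ}, and phrase their semantics in terms of substitutions.

\subparagraph*{Trees and patterns}
Trees are finite, ordered, and labelled, and a label does not determine the number of children. Nodes are words over the positive integers: the root is $\varepsilon$, and a node $v$ of \emph{degree} $d$ has the children $v1,\dots,vd$. So $|v|$ is the depth of $v$. Every node counts as its own ancestor and descendant. The \emph{shape} of a tree $t$ is its set of nodes, and $\size t$ is their number. We write $t_v$ for the subtree at $v$, and $t[v\leftarrow t']$ for the result of replacing it by $t'$. Trees are written as terms. A tree without \emph{branching} nodes, i.e.\ nodes of degree at least two, is identified with the non-empty \emph{word} read from its root to its leaf.

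In a \emph{tree pattern}, each node carries a label, a \emph{node variable} (lower case), or a \emph{tree variable} (upper case). Tree variables occur only at leaves. A \emph{substitution} $\theta$ maps node variables to labels and tree variables to arbitrary trees. It turns a pattern $\sigma$ into a tree $\sigma\theta$. The pattern $\sigma$ \emph{matches} at a node $p$ of $t$ if $t_p=\sigma\theta$ for some $\theta$. In this case $\size\sigma\le\size t$.

\subparagraph*{Transformations}
A \emph{(tree pattern) transformation} $\rho\colon\sigma\rw\sigma^\star$ has a \emph{body} $\sigma$ and a \emph{head} $\sigma^\star$. Both are patterns, and each variable of the head must occur in the body. If $t_p=\sigma\theta$, then a \emph{step} with $\rho$ at $p$ turns $t$ into $t[p\leftarrow\sigma^\star\theta]$. A \emph{derivation} is a sequence of steps. A set of transformations \emph{explains} $(t,t^\star)$ in $s$ steps if it has a derivation of length at most $s$ from the \emph{source} $t$ to the \emph{target} $t^\star$. A \emph{solution} of an instance is a set of at most $r$ transformations that explains all pairs in $s$ steps.

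A variable of the body is \emph{used} if it occurs in the head. A transformation is \emph{reduced} if its body contains no labels and no variable twice, and every body node that is not an ancestor of a used variable carries a tree variable.

\begin{lemma}\label{lem:reduced}
For each transformation there is a reduced one, with the same head and a body that is no larger, which can perform all its steps.
\end{lemma}
\begin{proof}
In the body, replace the labels by fresh node variables, and all but one occurrence of each variable by fresh variables of the same kind. Then replace each maximal subtree without a used variable by a fresh tree variable.
\end{proof}

Consider a step from $t$ to $t'$ with a reduced transformation at $p$. A node $v$ of $t'$ is
\begin{itemize}
\item \emph{kept} if $p$ is not an ancestor of $v$; then its \emph{origin} is the node $v$ of $t$;
\item \emph{copied} if $v=phz$ for a head node $h$ with a tree variable; then its \emph{origin} is $pbz$, where $b$ is the body node with that variable;
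\item \emph{created} if $v=ph$ for a head node $h$ with a label or a node variable.
\end{itemize}
These notions depend only on the transformation, on $p$, and on $v$. Kept and copied nodes have the label and the degree of their origin.

A \emph{word transformation} has the form $x_1\cdots x_mY\rw z_1\cdots z_{m'}Y$ with $m,m'\ge0$, where the $x_i$ are distinct node variables and each $z_j$ is a label or one of the $x_i$. Its \emph{shift} is $m'-m$. A step with it changes the length of a word by the shift, and moves every copied node by the shift. A reduced transformation whose body and head are words, and whose head contains a tree variable, is a word transformation.

\section{The Complexity of Learning Tree Pattern Transformations}\label{sec:learning}

Our results are the following two theorems.

\begin{theorem}\label{thm:fixed}
Fix $s,r\ge1$.
\begin{enumerate}
\item If $s\ge3$ and $r\ge2$, then every instance of \LTT{} has a solution, and one can be computed in polynomial time.
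\item Otherwise the problem is \NP-complete. It is \NP-hard even if all input trees are words over $\{0,1\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:general}
With $s$ and $r$ part of the input, \LTT{} is
\begin{enumerate}
\item \NP-complete if $s$ is given in unary; and
\item \NEXP-complete if $s$ is given in binary, even for $r=1$ and three pairs.
\end{enumerate}
\end{theorem}

The first part of \cref{thm:fixed} is \cref{prop:trivial}. In all other cases $r\le1$ or $s\le2$. If $r=0$ or $s=0$, one only has to compare sources with targets. For $r=1$ and for $s\in\{1,2\}$, \cref{prop:hard-r1,prop:hard-s12} give \NP-hardness. For the same cases, \cref{prop:one,prop:two} give nondeterministic algorithms whose time is polynomial in the input size and the value of $s$. This yields all upper bounds in both theorems. The remaining lower bound is \cref{prop:nexp}.

\subsection{Learning Two Transformations for Three Steps Is Trivial}

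\begin{proposition}\label{prop:trivial}
For any pairs $(t_1,t_1^\star),\dots,(t_n,t_n^\star)$, two transformations that explain all of them in three steps can be computed in polynomial time.
\end{proposition}

\begin{proof}
One transformation writes down all targets. The other extracts the subtree at a fixed address. We apply it twice, and the position of the first application determines which target the second one finds.

\proofstep{Construction.}
Let $b=1^n2$, and for $1\le i\le n$ let
\[ v_i = 1^{n+i}\,2\,1^{n-i}\,2 .\]
No $v_i$ is a prefix of another. Let $T$ be a tree in which all proper prefixes of the $v_i$ have degree two, $T_{v_i}=t_i^\star$ for all $i$, and all remaining nodes are leaves. Labels outside the $t_i^\star$ are arbitrary. Let $\sigma$ be the pattern whose inner nodes are $\varepsilon,1,\dots,1^n$, each of degree two. Its inner nodes carry distinct node variables and its leaves carry distinct tree variables, with $Y$ at $b$. We take
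\[ \rho_{\mathrm{store}}\colon Y\rw T \qquad\text{and}\qquad \rho_{\mathrm{select}}\colon \sigma\rw Y. \]

\proofstep{Correctness.}
A step with $\rho_{\mathrm{select}}$ at a node $p$ is possible whenever $p,p1,\dots,p1^n$ have degree two. It replaces the subtree at $p$ by the subtree at $pb$.

First apply $\rho_{\mathrm{store}}$ at the root of $t_i$, which gives $T$. Next apply $\rho_{\mathrm{select}}$ at $1^i$, which gives $T'=T[1^i\leftarrow T_{1^{n+i}2}]$. For $0\le j\le n-i$, the node $1^{i+j}$ of $T'$ has the origin $1^{n+i}21^j$, a proper prefix of $v_i$. Hence $\varepsilon,1,\dots,1^n$ have degree two in $T'$. So $\rho_{\mathrm{select}}$ can be applied at the root, and the result is $T'_b=T_{v_i}=t_i^\star$.
\end{proof}

\begin{example}
For $n=2$ the selecting transformation is $x_1(x_2(x_3(Y_1,Y),Y_2),Y_3)\rw Y$, so $b=112$. The targets are stored at $111212$ and $111122$. A step at node $1$ moves $t_1^\star$ to $112$, whereas a step at node $11$ moves $t_2^\star$ there.
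\end{example}

\begin{remark}\label{rem:gap}
In particular, the reduction from \textsc{3SAT} for $(s,r)=(3,2)$ in~\cite{NSSVZ} also maps unsatisfiable formulas to positive instances. Its proof in Appendix~A.2 of the full version needs to exclude solutions in which one transformation has a small body and a large head, and the other a large body and a small head. The argument for this, given under condition~(2$'$), assumes that a transformation containing a label specific to one example can serve only that example. This assumption fails for labels in the head, as $\rho_{\mathrm{store}}$ shows.
\end{remark}

\subsection{Learning Is Hard in All Other Cases}

We reduce from the \NP-complete problem \textsc{VertexCover}~\cite{GJ}: given a graph $G$ with vertices $1,\dots,\nu$ and a number $1\le k\le\nu$, is there a set of at most $k$ vertices that meets all edges? Letters of words are numbered from~$1$.

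Let $L=k(\nu+1)$. For an edge $e$, let $w_e\in\{0,1\}^{L+k}$ have the letter $1$ exactly at the two positions $k(v+1)$ with $v\in e$. The \emph{core pairs} are
\[ (0^{L+1},\,0^{L+2}) \qquad\text{and}\qquad (w_e,\;0^{k-1}\,1\,0^{L+1})\quad\text{for all edges } e.\]
The idea is that a head can be placed over position $k$ in only $k$ ways, and each placement accounts for one vertex. In every core pair, the target is one letter longer than the source. We will use this to control the number of steps.

\begin{lemma}\label{lem:core}
The core pairs have the following properties.
\begin{alphaenumerate}
\item If $G$ has a vertex cover of size at most $k$, then some word transformation of shift $1$ explains all core pairs in one step, and turns $0^Lw$ into $0^{L+1}w$ for all non-empty $w$.
\item If a word transformation of shift $1$ explains all core pairs in one step, then $G$ has a vertex cover of size at most $k$.
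\end{alphaenumerate}
\end{lemma}

\begin{proof}
(a) List a vertex cover as $v_1,\dots,v_k$, with repetitions if necessary, and take
\[ x_1\cdots x_L\,Y\;\rw\; x_{1+kv_1}\,x_{2+kv_2}\cdots x_{k+kv_k}\,0^{L+1-k}\,Y .\]
A step at the root turns $0^Lw$ into $0^{L+1}w$. For an edge $e$, choose $i$ with $v_i\in e$ and apply the transformation after the first $k-i$ letters of $w_e$. These letters and the value of $Y$ consist of zeros. For $j\le k$, the $j$-th letter of the head is read from position $k-i+j+kv_j$. This is a multiple of $k$ only for $j=i$, and then it equals $k(v_i+1)$. So the result has exactly one $1$, at position $(k-i)+i=k$.

(b) Let the transformation be $x_1\cdots x_mY\rw z_1\cdots z_{m+1}Y$. Its head matches in $0^{L+2}$, so no $z_i$ is the label $1$. If $z_i$ is a variable, write $z_i=x_{b_i}$. Let $C$ be the set of vertices of the form $(b_i-i)/k$ with $i\le k$. Then $|C|\le k$.

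For an edge $e$, consider the $1$ at position $k$ of the target. It is neither kept nor copied, because the first $k$ letters of $w_e$ are $0$. So it is created by a variable $z_i$ with $i\le k$, in a step after the first $k-i$ letters. Therefore $w_e$ has a $1$ at position $k-i+b_i$. This means $(b_i-i)/k\in e$, so $C$ meets $e$.
\end{proof}

\begin{example}
For the triangle and $k=2$, the edge pairs have the target $010^9$ and the sources
\[ w_{\{1,2\}}=0001010000,\qquad w_{\{1,3\}}=0001000100,\qquad w_{\{2,3\}}=0000010100. \]
The cover $v_1=1$, $v_2=2$ gives $x_1\cdots x_8Y\rw x_3x_60^7Y$. Applied after one letter, it explains the edges at vertex $1$. Applied at the root, it explains the edges at vertex $2$.
\end{example}

We now add pairs which force every solution to satisfy the hypothesis of \cref{lem:core}(b).

\begin{proposition}\label{prop:hard-r1}
For $r=1$ and every fixed $s\ge1$, \LTT{} is \NP-hard on words over $\{0,1\}$.
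\end{proposition}

\begin{proof}
Add $(0^L10^g,\,0^{L+1}10^g)$ with $g=s(L+2)$ to the core pairs. A vertex cover of size at most $k$ yields a solution by \cref{lem:core}(a).

Conversely, let $\{\rho\}$ be a solution with $\rho$ reduced. The body of $\rho$ matches in $0^{L+1}$ and its head matches in $0^{L+2}$. So both are words, and the head has at most $L+2$ letters. Suppose the head has no tree variable. Then each step replaces a suffix by at most $L+2$ letters. A word reached within $s$ steps thus consists of a prefix of the source and at most $g$ further letters. But the target of the new pair has $g+2$ letters after its longest common prefix with the source, a contradiction.

So $\rho$ is a word transformation, with some shift $\delta$. A derivation of length $j$ for a core pair satisfies $j\delta=1$. Hence $j=\delta=1$, and \cref{lem:core}(b) applies.
\end{proof}

With several transformations and two steps, the intermediate trees need not be words. We exclude such derivations by a counting argument.

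\begin{proposition}\label{prop:hard-s12}
For $s\in\{1,2\}$ and every fixed $r\ge1$, \LTT{} is \NP-hard on words over $\{0,1\}$.
\end{proposition}

\begin{proof}
We require letters to be moved by so many different distances that only $r$ word transformations can produce all of them.

\proofstep{Construction.}
Let $S$ be the set of sums of at least one and at most $s$ numbers from $\{3^0,\dots,3^{r-1}\}$, with repetitions allowed. Different multisets of summands have different sums. So $|S|=r$ for $s=1$, and $|S|=r(r+3)/2$ for $s=2$. All elements of $S$ lie strictly between $0$ and $P=3^r$.

For $0\le j\le2r$ let $m_j=4^j(L+P+3\ell P)$, where $\ell\ge1$ is the least number for which
\[ 2^\ell>(1+3r\,m_{2r})^2 .\]
Since $r$ is fixed, $2^\ell$ is polynomial in $L$. A \emph{block} is a word $a_10^{P-1}\cdots a_\ell0^{P-1}$ with all $a_i\in\{0,1\}$. For all $\delta\in S$, all $j$, and all blocks $w_1,w_2,w_3$, we add to the core pairs the pair
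\[ \bigl(0^{L}\,w_1\,0^{m_j}\,w_2\,0^{m_j}\,w_3,\;\; 0^{L+\delta}\,w_1\,0^{m_j}\,w_2\,0^{m_j}\,w_3\bigr). \]
The lengths of both words lie in the interval $(m_j,3m_j]$. The instance can be computed in polynomial time.

\proofstep{Correctness.}
If $G$ has a vertex cover of size at most $k$, take the transformation from \cref{lem:core}(a) together with $Y\rw0^{3^i}Y$ for $1\le i<r$. These explain the added pairs by steps at the root, so they form a solution.

Conversely, let $\Gamma$ be a solution of reduced transformations. Consider a derivation of one or two steps from a word to a word. Suppose that following origins from a target node $v$ leads to a source node $v_0$ without meeting a created node. Then we call $|v|-|v_0|$ a \emph{displacement}. Let $\Delta$ be the set of non-zero displacements of all such derivations with $\Gamma$ of length at most $s$.

\begin{claim}\label{cl:many}
$|\Delta|\ge|S|$.
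\end{claim}
\begin{claimproof}
The $2r+1$ intervals $(m_j,3m_j]$ are disjoint. Choose $j$ such that no body or head in $\Gamma$ has its size in $(m_j,3m_j]$. Fix $\delta\in S$ and a derivation for each of the $2^{3\ell}$ pairs with parameters $\delta$ and $j$. The \emph{scheme} of a derivation lists its transformations and the nodes at which they are applied. The first step is at a node of the source, and the last step is at a node of the target. So there are at most $(1+3rm_j)^2<2^\ell$ schemes, and more than $2^{2\ell}$ of the pairs share a scheme.

In this scheme, the first body matches in a source and the last head matches in a target. By the choice of $j$, each has at most $m_j$ nodes. So the nodes of the first body meet at most one block of the source, and the nodes of the last head meet at most one block of the target. Let $i$ be the index of a block met by neither. Among the more than $2^{2\ell}$ pairs, two differ only in $w_i$.

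Let $v$ be a node at which their targets differ. It lies in block $i$, so it is not created in the last step. Its origin has different labels in the two derivations. If there is an earlier step, this origin is not created there: a created label is fixed by the head or read from a node variable of the first body, and is therefore the same in both derivations. Hence $v$ leads back to a node $v_0$ at which the two sources differ. Both nodes carry one of the letters $a_1,\dots,a_\ell$ of block $i$, so $|v|-|v_0|\equiv\delta\pmod P$. The claim follows because the elements of $S$ are distinct and non-zero modulo $P$.
\end{claimproof}

Let $r_0$ be the number of word transformations in $\Gamma$. Let $r_1$ count the transformations whose body is a word and whose head is not, and $r_2$ those whose head is a word and whose body is not. Then $r_0+r_1+r_2\le r$.

\begin{claim}\label{cl:few}
If $s=1$, then $|\Delta|\le r_0$. If $s=2$, then $|\Delta|\le r_0(r_0+3)/2+r_1r_2$.
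\end{claim}
\begin{claimproof}
In a derivation of one step, a non-zero displacement belongs to a copied node, and is the shift of a word transformation. Now consider a derivation from $t$ via $u$ to $t^\star$, with $\rho_1$ at $p$ and $\rho_2$ at $q$. The body of $\rho_1$ and the head of $\rho_2$ are words. Let the target node $v$ have the origin $v_1$ in $u$, and let $v_1$ have the origin $v_0$ in $t$.

Suppose first that no proper ancestor of $v_1$ is branching. If $v_1$ is copied in the first step, then the head of $\rho_1$ has a tree variable without a branching ancestor, so $\rho_1$ is a word transformation. Likewise, if $v$ is copied in the second step, then the body of $\rho_2$ is a word and $\rho_2$ is a word transformation. A non-zero displacement is thus the sum of one or two shifts. There are at most $r_0(r_0+3)/2$ such sums.

Otherwise, let $\beta$ be the topmost branching ancestor of $v_1$. Ancestors of kept nodes are kept and retain their degree. Since $t$ and $t^\star$ are words, both $v_1$ and $v$ must be copied. So
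\[ v_1=phz=qbz', \]
where $h$ carries a tree variable in the head of $\rho_1$, and $b$ carries a used tree variable in the body of $\rho_2$. The subtrees $u_{ph}$ and $u_{qb}$ are words, and no proper ancestor of $p$ or $q$ is branching. Hence $\beta=p\beta_1=q\beta_2$, where $\beta_1$ and $\beta_2$ are the topmost branching nodes of the head of $\rho_1$ and of the body of $\rho_2$. In particular, there are at most $r_1r_2$ choices for $(\rho_1,\rho_2)$.

It remains to see that this pair determines $b$ and $h$, and hence the displacement. The head of $\rho_2$ is a word and so has only one tree variable, which determines $b$. Write $b=\beta_2b'$. Then $hz=\beta_1b'z'$, so the leaf $h$ is comparable with $\beta_1b'$ in the prefix order. If a second leaf of the head of $\rho_1$ were comparable with $\beta_1b'$, both would be proper descendants of $\beta_1b'$. The subtree of $u$ at $p\beta_1b'=qb$ would then not be a word. So $h$ is the only such leaf.
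\end{claimproof}

Suppose that $d=r-r_0$ is positive. For $s=1$ this contradicts \cref{cl:many,cl:few} directly. For $s=2$ it does so because
\[ \frac{r(r+3)}2-\frac{r_0(r_0+3)}2=\frac{d(2r_0+d+3)}2>\frac{d^2}4\ge r_1r_2. \]
So $\Gamma$ consists of $r$ word transformations. By comparing lengths in the added pairs, each $\delta\in S$ is the total shift of a non-empty multiset of at most $s$ of them. There are exactly $|S|$ such multisets, so taking the total shift is a bijection onto $S$. Therefore all shifts are positive, and exactly one transformation has shift $1$. Each core pair must be explained by a single step with this transformation, and \cref{lem:core}(b) gives a vertex cover.
\end{proof}

\subsection{Upper Bounds for One Transformation and for Two Steps}

Let $N$ be the total number of nodes of the input trees. With one transformation, the patterns are small, and large intermediate trees can be handled by the usual sharing of subtrees.

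\begin{proposition}\label{prop:one}
For $r=1$, \LTT{} can be decided in nondeterministic time polynomial in the input size and the value of $s$.
\end{proposition}

\begin{proof}
Accept if every source equals its target. Otherwise the body of a solution matches in a source, and its head matches in a target. So we can guess a reduced transformation with at most $N$ nodes in each pattern and with labels from the input.

For each pair we guess a derivation, and store the current tree as a directed acyclic graph. All degrees are at most $N$. A step increases the depth by at most $N$, so its position can be guessed as a path of length at most $(s+1)N$. Since the transformation is reduced, testing for a match only requires checking degrees. The step adds a fresh copy of the path and at most $N$ nodes for the head, with edges to the existing values of the tree variables. The graph thus has $O(s^2N)$ nodes throughout. At the end, we compare it with the target by traversing the target.
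\end{proof}

With two steps and several transformations, some patterns may be matched only in intermediate trees. We show that these patterns can be kept small as well.

\begin{proposition}\label{prop:two}
For $s\le2$, every positive instance has a solution whose patterns have $O(N^8)$ nodes in total. Hence \LTT{} is in \NP{} for $s\le2$, even with $r$ part of the input.
\end{proposition}

\begin{proof}
Take a solution with the least total number of nodes in its patterns. By \cref{lem:reduced} we may assume that it is reduced. Fix a derivation for each pair. By minimality, each transformation occurs in one of them. We treat all bodies and heads as distinct objects, even if they look alike. The plan is to mark $O(N)$ relevant pattern nodes, and then to bound depths and degrees.

\proofstep{Marking nodes.}
A pattern is \emph{anchored} if it is the body of a first step or the head of a last step. The anchored patterns have at most $N$ nodes in total. A pair $(t,t^\star)$ is \emph{long} if its derivation has two steps. Let these be at $p$ and $q$, with substitutions $\theta$ and $\eta$. Let $H$ be the head of the first step and $B$ the body of the second. The intermediate tree is
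\begin{equation}\label{eq:middle}
u=t[p\leftarrow H\theta]=t^\star[q\leftarrow B\eta].
\end{equation}
Here $|p|,|q|<N$. The values of tree variables under $\theta$ are subtrees of $t$, and the values of used tree variables under $\eta$ are subtrees of $t^\star$.

A pattern that is not anchored occurs only as $H$ or $B$ of long pairs. We will modify only such patterns, without adding a variable to a head or removing a used variable from a body. The result is again a solution if \eqref{eq:middle} can be restored for each long pair by changing $\eta$ on unused variables only.

A node of $u$ is \emph{needed} if it lies outside $u_q$, or is matched by a used node variable of $B$, or lies in the subtree matched by a used tree variable of $B$. There are at most $\size{t^\star}$ needed nodes. A node without a needed descendant is \emph{free}. As $B$ is the body of a reduced transformation, every free node lies in the subtree matched by an unused tree variable. So any change to the subtree at a free node can be absorbed by $\eta$.

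We \emph{mark} all nodes of anchored patterns. For each long pair we also mark the used variables in $B$ and, for each needed node of the form $pw$, the longest prefix of $w$ that is a node of $H$. At most $3N$ nodes are marked.

\begin{claim}\label{cl:inner}
Every inner node of a pattern has a marked descendant.
\end{claim}
\begin{claimproof}
This is clear for anchored patterns, and it holds for the other bodies because the solution is reduced. Let $w$ be an inner node of a head $H$ without a marked descendant. Then $pw$ is free for every long pair with first head $H$. Replacing $H_w$ by a labelled leaf gives a smaller solution.
\end{claimproof}

\begin{claim}\label{cl:depth}
Every marked node has depth less than $(6N+1)(40N^2+1)$.
\end{claim}
\begin{claimproof}
Call a number \emph{critical} if it is the depth of a marked node, or of the lowest common ancestor of two marked nodes of one pattern. At most $6N$ numbers are critical. If the claim fails, there is an interval $I=[m-20N^2,\,m+20N^2]$ of non-negative integers that contains no critical number, such that some marked node is deeper than $I$. We will shorten some patterns within this interval.

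\proofstep{Strands.}
For a marked node deeper than $I$, the sequence $\alpha=(\alpha_d)_{d\in I}$ of its ancestors at the depths $d\in I$ is a \emph{strand}. There is at least one strand and there are at most $3N$. None lies in an anchored pattern.

Since $I$ contains no critical number, distinct strands of a pattern are disjoint, and so lie in disjoint subtrees. For the same reason, $\alpha_d$ is unmarked and exactly one of its children has a marked descendant. The \emph{type} $\alpha(d)$ consists of the degree of $\alpha_d$ and the index of this child. In a body, $\alpha_d$ carries an unused node variable and its other children carry unused tree variables. So along a strand, a body is determined by the sequence of types, up to the names of unused variables.

\proofstep{Links.}
Consider a long pair and put $e=|p|-|q|$, so that $|e|<N$. The pair \emph{links} a strand $\alpha$ of $H$ to a strand $\gamma$ of $B$, with \emph{offset} $e$, if all nodes $p\alpha_d$ and $q\gamma_d$ lie on one branch of $u$. It links each strand to at most one other strand. For linked strands we have
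\begin{equation}\label{eq:link}
p\alpha_d=q\gamma_{d+e}\quad\text{and}\quad\alpha(d)=\gamma(d+e)\qquad\text{whenever } |d-m|\le17N^2.
\end{equation}

Let $v$ be a needed node of depth at least $m+2N$. It is too deep to be a node of $t$ or $t^\star$, so it is a descendant of both $p$ and $q$. Hence $v=phz=qbz'$ for marked nodes $h$ of $H$ and $b$ of $B$, with $|z|,|z'|<N$. The depths of $h$ and $b$ are critical and at least $m$. So both nodes are deeper than $I$, and their strands are linked. This has two consequences.
\begin{romanenumerate}
\item The pair links every strand of $B$ to a strand of $H$. Indeed, such a strand leads to a used variable at a node $b$ deeper than $I$, and we can take $v=qb$.
\item If the pair does not link a strand $\alpha$ of $H$, then all nodes $p\alpha_d$ are free. Indeed, a needed descendant $v$ of $p\alpha_d$ marks a descendant $h$ of $\alpha_d$. Then $|v|\ge|h|>m+20N^2$, so $\alpha$ would be linked.
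\end{romanenumerate}

\proofstep{Periodicity.}
The links of all long pairs form a multigraph on the strands. Take a connected component $\mathcal C$ and a spanning tree of it. Assign a depth $c_\alpha$ to each $\alpha\in\mathcal C$, such that one strand gets $m$ and $c_\gamma=c_\alpha+e$ for each link of the spanning tree from $\alpha$ to $\gamma$ with offset $e$. Then $|c_\alpha-m|\le3N^2$. By \eqref{eq:link}, the word of types
\[ w(x)=\alpha(c_\alpha+x),\qquad -14N^2\le x\le14N^2, \]
is the same for all $\alpha\in\mathcal C$.

An arbitrary link in $\mathcal C$ has a \emph{defect} $f=c_\gamma-c_\alpha-e$, with $|f|\le7N^2$. By \eqref{eq:link}, we have $w(x)=w(x-f)$ whenever both sides are defined. If some defect $f$ is non-zero, choose one and put $g=|f|$. Then $w$ has period $g$. If all defects are zero, put $g=1$.

\proofstep{Cutting.}
To \emph{cut} a strand $\alpha$ at depth $c$ means to replace the subtree at $\alpha_c$ by the subtree at $\alpha_{c+g}$. Cut every $\alpha\in\mathcal C$ at depth $c_\alpha$. This removes some nodes, but no marked ones.

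Consider a link from $\alpha$ to $\gamma$ with defect $f$. Cutting $\gamma$ at $c_\gamma-f=c_\alpha+e$ instead of $c_\gamma$ gives the same body, up to the names of unused variables. For $f=0$ there is nothing to show. Otherwise both cuts delete $g$ consecutive letters of $w$, because $|f|,g\le7N^2$. As $w$ has period $g$, they leave the same sequence of types.

Now fix a long pair. The cuts in $H$ change $u$ at the pairwise incomparable nodes $p\alpha_{c_\alpha}$. If the pair links $\alpha$ to $\gamma$, then $\gamma\in\mathcal C$, and by \eqref{eq:link} the change is exactly the one caused by cutting $\gamma$ at $c_\alpha+e$. By (i), this accounts for all cuts in $B$. If the pair does not link $\alpha$, then by (ii) the change is at a free node. So \eqref{eq:middle} can be restored by adjusting $\eta$ on unused variables. We have found a smaller solution, a contradiction.
\end{claimproof}

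\proofstep{Bounding degrees.}
By \cref{cl:inner,cl:depth}, the number $Q$ of pattern nodes that are marked or inner is $O(N^4)$. Suppose some pattern node has degree $d>\max(N,Q)$. Choose $j\le d$ such that no marked or inner node is a $j$-th child. Delete the $j$-th subtree of every node of degree $d$, in all patterns, intermediate trees, and values of variables. This operation commutes with substitution, so it preserves \eqref{eq:middle}. It changes no input tree and no anchored pattern, and it removes no used variable from a body. We again get a smaller solution. So all degrees are $O(N^4)$, and there are $O(N^8)$ pattern nodes.

By \eqref{eq:middle}, the intermediate trees have polynomial size too. All labels that do not occur in the input can be replaced by one that does. The solution and its derivations can therefore be guessed and verified in polynomial time.
\end{proof}

\section{Learning With Exponentially Many Steps}\label{sec:binary}

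By \cref{prop:trivial}, a large number of steps can only be a source of hardness when $r=1$. We show that a single transformation can then be made to simulate a computation.

\subparagraph*{Enforcing a transformation}
The first task is to make sure that a solution uses the transformation we have in mind. Call $\rho\colon\sigma\rw\sigma^\star$ \emph{rigid} if
\begin{enumerate}
\item the nodes of $\sigma$ carry pairwise distinct variables, its leaves carry tree variables, and it has no node of degree one;
\item the root of $\sigma^\star$ is an inner node, all its inner nodes carry labels, no label occurs twice in it, and it contains all but one of the variables of $\sigma$; and
\item $\sigma$ matches nowhere in a tree that has the shape of $\sigma^\star$.
\end{enumerate}
The two \emph{generic pairs} of $\rho$ are $(\sigma\theta_i,\sigma^\star\theta_i)$ for $i=1,2$. Here $\theta_i$ maps each node variable to a fresh label and each tree variable to a leaf with a fresh label. All these labels are distinct, also between $\theta_1$ and $\theta_2$.

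\begin{lemma}\label{lem:force}
Let $\rho$ be rigid. If a transformation $\rho'$ explains both generic pairs of $\rho$, in any number of steps, then every step with $\rho'$ is also a step with $\rho$.
\end{lemma}

\begin{proof}
Let $\rho'$ be $\tau\rw\tau^\star$. The labels of $\sigma^\star$ do not occur in the sources, so they all occur in $\tau^\star$. Each of them occurs exactly once in each target, and one of them is at the root. So the last step of both derivations is at the root, and $\tau^\star$ has these labels at the same nodes as $\sigma^\star$. These nodes include all inner nodes, and hence $\tau^\star$ has the shape of $\sigma^\star$.

Where $\sigma^\star$ has a variable, the two targets differ, so $\tau^\star$ has a variable too. Different variables of $\sigma^\star$ give different labels, and so correspond to different variables of $\tau^\star$. Thus $\size\tau\ge\size\sigma-1$. The sources have no node of degree one, so a match that misses one of their nodes misses at least two. Therefore $\tau$ has the shape of $\sigma$.

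It follows that the first step is at the root and maps all tree variables to leaves. Its result has the shape of $\sigma^\star$. Since $\sigma$ matches wherever $\tau$ does, Condition~3 rules out a second step. So the first step produces the target. The labels of a source are pairwise distinct. Hence, if $\sigma^\star$ has at node $h$ the variable that $\sigma$ has at node $b$, then $\tau^\star$ has at $h$ the variable that $\tau$ has at $b$. In other words, $\rho'$ arises from $\rho$ by replacing each variable with the symbol at the corresponding node of $\tau$. Every step with $\rho'$ is therefore a step with $\rho$.
\end{proof}

\subparagraph*{Simulating two stacks}
A \emph{two-stack system} over the alphabet $\{1,\dots,m\}$ is a list of transitions $(a,b,u,v)$, where $a,b$ are letters and $u,v$ are possibly empty strings. A \emph{configuration} is a pair of strings, and such a transition moves from $(ax,by)$ to $(ux,vy)$. A configuration is \emph{accepting} if both strings begin with $1$.

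We use the standard simulation of a nondeterministic Turing machine by two stacks. One stack holds the state and the tape to the left of the head, and the other holds the rest of the tape, each above a bottom marker. A machine step takes a constant number of moves, and the letter $1$ is pushed only upon acceptance. So for each language in \NEXP, an input can be mapped in polynomial time to a system, a start configuration $C_0$ with non-empty stacks, and a binary number $T$, with the following property. If the input is in the language, an accepting configuration is reachable from $C_0$ in at most $T$ moves. If not, no accepting configuration is reachable.

\begin{proposition}\label{prop:nexp}
With $s$ in binary, \LTT{} is \NEXP-hard, even for $r=1$ and three pairs.
\end{proposition}

\begin{proof}
Let a system, $C_0$, and $T$ be given as above. Number the transitions $2,\dots,k$, repeating some if necessary so that $k\ge\max(m,3)$. Add a special transition number $1$, which moves from every accepting configuration to $(1,1)$. This does not affect whether an accepting configuration is reachable.

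We build a transformation with two uses. At the root, it reads a configuration and writes down $k$ candidates for the next one. At the first child of the root, it rotates these candidates, and so chooses the next move.

\proofstep{Construction.}
The symbol $\bullet$ stands for a label, a different one at each occurrence. Let $\top=\bullet(\bullet,\bullet)$, and let $\bot=\bullet$ be a leaf. For a string and a pattern $X$ define
\[ \langle\varepsilon;X\rangle=X,\qquad \langle au;X\rangle=\bullet(\underbrace{\bot,\dots,\bot}_{a-1},\top,\underbrace{\bot,\dots,\bot}_{m-a},\langle u;X\rangle). \]
A \emph{candidate} is a tree with the shape of $\bullet(g_1,g_2,\langle x;\bullet\rangle,\langle y;\bullet\rangle)$, where $g_1,g_2\in\{\top,\bot\}$. It \emph{proposes} the configuration $(x,y)$, and it is \emph{enabled} if $g_1=g_2=\top$. The pattern
\[ \kappa=x_2\bigl(x_3(G_1,G_2),\;x_4(G_3,G_4),\;x_5(A_1,\dots,A_m,X),\;x_6(B_1,\dots,B_m,Y)\bigr) \]
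matches at the root of a candidate exactly if the candidate is enabled and both its stacks are non-empty. For the special transition, and for each transition $(a,b,u,v)$ with number $j\ge2$, let
\[ K_1=\bullet(A_1,B_1,\langle1;\bullet\rangle,\langle1;\bullet\rangle),\qquad K_j=\bullet(A_a,B_b,\langle u;X\rangle,\langle v;Y\rangle). \]
These patterns have the following property, for all $1\le j\le k$.
\begin{quote}
$(*)$ If $\kappa\theta$ is a candidate proposing $C$, then $K_j\theta$ is a candidate. It is enabled exactly if transition $j$ applies to $C$, and then it proposes the resulting configuration.
\end{quote}
The transformation $\rho\colon\sigma\rw\sigma^\star$ is given by
\begin{align*}
\sigma&=x_0\bigl(\,x_1(W_0,\kappa,W_2,\dots,W_{k+1}),\;Z_1,\dots,Z_k,\;U\,\bigr),\\
\sigma^\star&=\bullet\bigl(\,\bullet(Z_1,K_1,\dots,K_k,\bullet),\;Z_2,\dots,Z_k,Z_1,\;\omega\,\bigr).
\end{align*}
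Here $\omega$ has a root $\bullet$, and its children are leaves that list all variables of $\sigma$ except $U$.

This transformation is rigid. Conditions 1 and 2 hold by construction. For Condition~3, the only nodes of degree $k+2$ in $\sigma^\star$ are $\varepsilon$ and $1$. There is no match at $1$, because its first child is a leaf. There is no match at $\varepsilon$, because the first child of $K_1$ is a leaf.

Call a tree \emph{idle} if its root has degree $k+2$ and its second subtree is an enabled candidate proposing $(1,1)$. Fix an idle tree $E$ whose other subtrees at the root are leaves. A tree \emph{represents} a configuration $C$ if it has the form $\sigma^\star\theta$, where $\kappa\theta$ is a candidate proposing $C$ and $\theta(Z_j)=E$ for all $j$. Let $t$ be a tree of polynomial size that represents $C_0$.

Now take any tree that represents an accepting configuration. By $(*)$, two steps at the root are possible, and both results represent $(1,1)$. In the first step, the values of $A_i,B_i,X,Y$ come from the variable-free parts of $K_1$, and all $Z_j$ have the value $E$. No other variables occur in $\sigma^\star$ outside $\omega$. The second step discards the instance of $\omega$, since $U$ is unused. So the final result $t^\star$ does not depend on the tree we started from. It can be computed in polynomial time from a small tree representing $(1,1)$.

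The instance consists of $(t,t^\star)$ and the two generic pairs of $\rho$, with $r=1$ and $s=kT+2$.

\proofstep{Correctness.}
Suppose an accepting configuration is reachable in at most $T$ moves. We show that $\{\rho\}$ is a solution. It explains the generic pairs in one step.

Consider a tree whose root has the subtrees $F,c_1,\dots,c_k,c$, with $F$ idle. A step at its root is possible, and yields the subtrees $F',c_2,\dots,c_k,c_1,c'$ for some $F'$ and $c'$. By $(*)$ with $j=1$, the tree $F'$ is idle again. So this rotation can be repeated.

If $\sigma^\star\theta$ represents $C$, then its subtree at node $1$ has this form, with $F=E$ and $c_j=K_j\theta$. Let transition $j$ move from $C$ to a configuration $C'$ with non-empty stacks. Then $j-1$ steps at node $1$ bring $K_j\theta$ to the front of the candidates, and one step at the root gives a tree representing $C'$. All configurations of an accepting run have non-empty stacks. So at most $kT$ steps lead from $t$ to a tree representing an accepting configuration, and two more lead to $t^\star$.

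Conversely, suppose the instance has a solution. By \cref{lem:force}, there is a derivation from $t$ to $t^\star$ with $\rho$. We claim that all its trees satisfy the following invariant:
\begin{quote}
The nodes $\varepsilon$ and $1$ have degree $k+2$. The subtrees number $2,\dots,k+1$ of node $1$ are candidates, and each enabled one proposes a configuration reachable from $C_0$.
\end{quote}
For $t$ this follows from $(*)$. A step at the root matches $\kappa$ to the first of these candidates. That candidate is then enabled and proposes a reachable configuration, so $(*)$ gives the invariant for the result. A step at node $1$ keeps its degree and rotates the candidates. No step is possible inside a candidate, whose degrees lie in $\{0,2,4,m+1\}$ and are smaller than $k+2$. All other steps leave the candidates and the degrees of $\varepsilon$ and $1$ unchanged.

The first candidate of $t^\star$ is enabled and proposes $(1,1)$. So an accepting configuration is reachable from $C_0$.
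\end{proof}

\section{Summary and Perspectives}

The complexity of \LTT{} is now known for every fixed number of steps and transformations, and for both encodings of the general problem. Hardness starts with one transformation applied once to binary words. For $s\ge3$ and $r\ge2$ there is always a solution, but the one we construct merely stores the targets. So bounding $s$ and $r$ alone does not ensure that a solution says anything about the data. Bounding the total size of the transformations is a natural alternative.

\begin{openproblem}
For fixed $s$, how well can the least total size of a set of transformations explaining all pairs be approximated in polynomial time?
\end{openproblem}

Unlike our \NP-hardness results, \cref{prop:nexp} uses unbounded degrees and an unbounded alphabet.

\begin{openproblem}
With $s$ in binary, does the problem remain \NEXP-hard for binary trees over a fixed alphabet?
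\end{openproblem}

\end{document}
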